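# HOW OFTEN MUST A UNIVERSAL PORTFOLIO SWITCH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential portfolios can nearly match the wealth of the best piecewise constant rebalanced portfolio chosen in hindsight, but the standard constructions change their target portfolio every day. We ask what can be achieved by an investor who must be piecewise constant too. For $m$ stocks, $n$ days, a competitor with $K$ segments and an investor allowed $S$ changes in expectation, we determine the minimax regret up to logarithmic factors, outside a logarithmic window around $S=Km$. Price relatives are arbitrary and may be zero. There are three regimes. Below $Km$ changes the regret is linear in $n$. Just above $Km$ it falls abruptly to $Km+Kn/S$. Beyond $Km^2$ it is $Km+K^2m^2n/S^2$. Randomization is essential: with three or more stocks, deterministic investors achieve only $Kmn/S$. The main construction holds a tempered universal portfolio fixed over long windows, and recovers the cost of this delay with one randomly timed momentum bet per window.

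***Index Terms***— Universal portfolios, switching, limited switching budget, minimax regret

## 1. INTRODUCTION

We study sequential investment in $m\ge2$ stocks over $n\ge2$ days. Day $t$ is described by a nonzero vector $x_t\in\mathbb R_+^m$ of price relatives. Before seeing it, the investor selects a portfolio $b_t$ in the probability simplex $\Delta$, and her wealth is multiplied by $b_t\cdot x_t$. The competition class $\mathcal U_K$ consists of the sequences $u_1,\dots,u_n\in\Delta$ that are constant on each of at most $K$ contiguous segments.

Kozat and Singer [1] combined Cover's universal portfolio [2] with the transition diagram of Willems [3]. Their investor comes within $O(Km\ln n)$ of the log-wealth of every member of $\mathcal U_K$. That investor is not herself piecewise constant: she revises her target daily in order to match a competitor who revises it $K-1$ times. We ask how many of these revisions are needed. Put differently, how many extra segments make up for the lack of hindsight?

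A *change* is a day $t$ with $b_{t+1}\ne b_t$. Rebalancing to an unchanged target is free, as it is for the competitor. A randomized strategy has *budget* $S$ if its expected number of changes is at most $S$ on every sequence. The sequence is arbitrary but does not depend on the investor's coins. We seek

$$
R(n,m,K,S)=\inf_{\text{budget }S}\ \sup_{x_1,\dots,x_n}\Big\{\max_{u\in\mathcal U_K}\sum_{t=1}^n\ln(u_t\cdot x_t)-\mathbb E\sum_{t=1}^n\ln(b_t\cdot x_t)\Big\}.
$$

Limited switching has been studied for finitely many experts with bounded losses [4, 5, 6], including against switching competitors [7]. For Lipschitz convex losses, the closest work is that of Sherman and Koren [8], following [9]. In fixed dimension they obtain regret of order $n/S$ for small budgets, and about $n/S^2$ under strong convexity. Adaptive adversaries are treated in [10], and moving competitors with a fee per change in [11]. Recent work on time-varying portfolios [12] does not limit the investor's changes.

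The portfolio loss is neither Lipschitz nor strongly convex. The best bound we can extract from this literature is about $Kmn/S$, which is also what one gets by updating every $n/S$ days. Once $S$ exceeds $Km$ by a logarithmic factor, we improve this by a factor of about $\max\{m,\,S/(Km)\}$, down to the floor $Km$. We also prove that the improvement is the best possible.

Section 2 states the bounds. Section 3 constructs the strategies and gives the proofs.

## 2. UPPER AND LOWER BOUNDS

Throughout, $\ell=\lceil\log_2(mn)\rceil$, $1\le K\le n$ and $S\le n$. The letters $c$ and $C$ denote positive absolute constants, which may vary from line to line.

**Theorem 1:** *(a) If $S\le Km/(16(1+\ln m))$, then $n/4\le R(n,m,K,S)\le n\ln m$.*

*(b) If $S\ge C\ell^8Km$, then*

$$
cF\le R(n,m,K,S)\le C\ell^8F,\qquad F=Km+\min\Big\{\frac{Kn}{S},\ \frac{K^2m^2n}{S^2}\Big\}.\tag{1}
$$

*The upper bound is attained by the better of two strategies, each of which depends only on $n$, $m$ and $S$.*

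**Theorem 2:** *Let $m\ge3$ and $S\ge K$. The minimax regret of deterministic strategies with at most $S$ changes lies between $c\min\{n,Kmn/S\}$ and $C\ell\min\{n,Kmn/S\}$.*

Ignoring logarithmic factors, the two theorems give the following picture.

| Budget | Randomized | Deterministic |
|---|---|---|
| $S\ll Km$ | $n$ | $n$ |
| $Km\ll S\le Km^2$ | $Km+Kn/S$ | $Kmn/S$ |
| $S\ge Km^2$, $S\gg Km$ | $Km+K^2m^2n/S^2$ | $Kmn/S$ |

The investor needs about one change per parameter of the competitor. For long horizons, crossing this threshold lowers the regret from $n$ to $n/m$ at once. In the middle regime the price of the budget, $Kn/S$, does not depend on the number of stocks.

When $n$ is well above $Km$, the number of changes that is necessary and sufficient to retain the regret of [1], up to logarithmic factors, is

$$
Km+\min\{n/m,\ \sqrt{Kmn}\}.
$$

A deterministic investor needs about $n$.

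## 3. PROOF AND IMPLEMENTATION

Sections 3.1 and 3.2 build a strategy that competes with a single constant portfolio using few changes. Section 3.3 mixes over transition paths, and Section 3.4 assembles the two final strategies. Sections 3.5 and 3.6 prove the lower bounds and Theorem 2.

We use two published facts about log-concave distributions.

- **Brascamp–Lieb inequality** [13, 14]. Let $\theta$ have density $e^{-V}$ on an open convex set, with $V$ twice continuously differentiable and $\nabla^2V\succ0$. Then $\operatorname{Var}(v\cdot\theta)\le\mathbb E[v^T(\nabla^2V)^{-1}v]$.
- **Borell's lemma** [15]. If $Z$ is an affine function of a log-concave random vector, then $(\mathbb E|Z|^p)^{1/p}\le Cp\,\mathbb E|Z|$ for all $p\ge1$.

Let $a\ge1$ be an absolute constant fixed in Section 3.2, and let $T$ be a sufficiently large constant multiple of $\ell^3$. Sections 3.1 and 3.2 take an integer parameter $1\le J\le\ell$ and put

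$$
\eta=2^{-J}/T,\qquad a_j=a+j.
$$

In particular $T\ge6a_J^2J$.

### 3.1. One bet per window

Fix a portfolio $b$ with positive entries and a symmetric matrix $A$ such that

$$
A\mathbf 1=0,\qquad 0\preceq A\preceq\eta\,\operatorname{diag}(b).\tag{2}
$$

Write $\langle v,w\rangle=v^TAw$, $\|v\|^2=\langle v,v\rangle$ and $y_t=x_t/(b\cdot x_t)$. Start a clock at zero and advance it by

$$
s_{t+1}=s_t+2^{-J}+T\|y_t\|^2.
$$

A *window* is any initial run of days with $s_t<1$. A *cell* of level $j$ is the set, possibly empty, of days whose $s_t$ lies in a given half-open dyadic interval of length $2^{-j}$. The cells containing day $t$ are known before that day. Put $G_I=\sum_{t\in I}y_t$.

**Window strategy.** Draw $j$ uniformly from $\{1,\dots,J\}$. Then draw one of the $2^{j-1}$ pairs $(I,I')$ of sibling cells of level $j$ uniformly, with $I$ the earlier cell. A given pair has probability $p=2^{1-j}/J$. Set

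$$
d=\frac{2a_j}{p}AG_I,\qquad d_i^+=\max\{d_i,-b_i/2\},\qquad e=\sum_i(d_i^+-d_i).
$$

Hold the portfolio $(b+d^+)/(1+e)$ during $I'$, and hold $b$ on all other days.

Sampling one level and reweighting it by its probability is a device from unbiased multilevel estimation [16]. Here the reweighted bet $d$ may call for large short sales. The next lemma shows that cancelling them is cheap, because price relatives are nonnegative.

**Lemma 1:** *Let $G=\sum y_t$ and $q=\sum\|y_t\|^2$, summed over a window. The expected log-wealth of the window strategy, minus that of holding $b$, is at least $(a+1)\|G\|^2-Tq$.*

*Proof:* Fix a pair $(I,I')$ of level $j$, and write $D=\|G_I\|^2$ and $z_t=d\cdot y_t$. Since $y_t\ge0$ and $b\cdot y_t=1$, we have $d^+\cdot y_t\ge\max\{z_t,-1/2\}$. The excess log return on a day $t\in I'$ is therefore

$$
\ln(1+d^+\cdot y_t)-\ln(1+e)\ge z_t-\min\{z_t^2,|z_t|\}-e.
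$$

Multiply by $p$ and sum over $I'$. The main term is $2a_j\langle G_I,G_{I'}\rangle$. There are three losses.

First, $(w-\beta)_+\le w^2/(4\beta)$ gives $e\le\sum_i d_i^2/(2b_i)$. Condition (2) gives $A\operatorname{diag}(b)^{-1}A\preceq\eta A$, so $e\le2a_j^2\eta D/p^2$. Since $|I'|\le2^{J-j}$,

$$
p|I'|e\le a_j^2JD/T.
$$

Second, the values $\|y_t\|^2$ on the days of $I'$ other than its last sum to at most $2^{-j}/T$. By Cauchy–Schwarz, these days contribute

$$
p\sum z_t^2\le2a_j^2JD/T.
$$

Third, on the last day of $I'$,

$$
p|z_t|=2a_j|\langle G_I,y_t\rangle|\le D/2+2a_j^2\|y_t\|^2.
$$

The three losses total at most $D+2a_J^2\|y_t\|^2$, where $t$ is the last day of $I'$.

Let $U_j$ be the sum of $\|G_I\|^2$ over all cells of level $j$. Then $U_0=\|G\|^2$. Also $U_J=q$, because a cell of level $J$ has at most one day. Summing $2\langle G_I,G_{I'}\rangle$ over the pairs of level $j$ gives $U_{j-1}-U_j$. The expected excess is thus at least

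$$
\sum_{j=1}^J\big[a_j(U_{j-1}-U_j)-U_j-2a_J^2q\big]=a_1U_0-(a_J+1+2a_J^2J)\,q,
$$

where the sum telescopes because $a_{j+1}=a_j+1$. The coefficient of $q$ is at most $T$ in absolute value. ■

### 3.2. A static strategy that pays for its changes

Fix a notional fee $\lambda\ge0$ per change and put $H=T^2(1+\lambda)$. Let $h$ be the Shannon entropy and $d\theta$ the uniform distribution on $\Delta$. Define

$$
F_t(\theta)=\frac{h(\theta)}{\eta}+\sum_{s\le t}\ln(\theta\cdot x_s),\qquad \Phi_t=H\ln\int e^{F_t(\theta)/H}\,d\theta.
$$

**Static strategy.** When a window opens after day $t$, consider the log-concave density proportional to $e^{F_t/H}$. Let $b$ be its mean, and let $A$ be its covariance divided by $H$. Run the window strategy. Close the window after the first day on which the clock reaches $1$ or $\|G\|^2$ reaches $H/T$, and open the next one.

The window boundaries depend only on the market. Each window accounts for at most three changes, including the one at its end.

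To check (2), note that the Hessian of $-F_t/H$ dominates $(\eta H)^{-1}\operatorname{diag}(1/\theta)$ on the tangent space of $\Delta$. Brascamp–Lieb then gives $\operatorname{Var}(v\cdot\theta)\le\eta H\sum_ib_iv_i^2$, as required.

Call a portfolio *floored* if all its entries are at least $1/(mn)$. The log returns of two floored portfolios differ by at most $\ell$ on any day. We floor the static strategy by replacing each output $w$ with $(1-1/n)w+\mathbf 1/(mn)$. This adds no changes and costs at most $2$ in total log-wealth.

**Lemma 2:** *Let $g_t$ be the expected log return of the floored static strategy on day $t$, and let $\chi_t$ be its probability of a change after day $t$. For all $u\in\Delta$ and $\tau\le n$,*

$$
\sum_{t\le\tau}\big[\ln(u\cdot x_t)-g_t+\lambda\chi_t\big]\le\frac{\ell}{\eta}+2T^2m\ell(1+\lambda)+6\lambda T\eta\tau.\tag{3}
$$

*Proof:* Consider one window, possibly unfinished, and draw $\theta$ from its opening density. The variable $\zeta_t=\theta\cdot y_t-1$ is at least $-1$ and has mean zero, so $\mathbb E|\zeta_t|\le2$. Its variance is $\sigma_t^2=H\|y_t\|^2$. Borell's lemma gives

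$$
\sigma_t\le C,\qquad \mathbb E|\zeta_t|^3\le C\sigma_t^3,\qquad \mathbb E\zeta_t^4\le C\sigma_t^4.
$$

In particular $\|y_t\|^2\le C/H$. So for large $T$ the closing rule ensures $q\le2/T$ and $\|G\|^2/H\le4/T$, even after the last day.

For $z>-1$ we have $\ln(1+z)\le z-\psi(z)$, where $\psi(z)=z^2/(2+2|z|)$. Put

$$
X=\frac1H\sum_t\zeta_t,\qquad Y=\frac1H\sum_t\psi(\zeta_t),\qquad W=1-e^{-Y}\in[0,1].
$$

The increment $\delta\Phi$ of $\Phi$ over the window satisfies

$$
\delta\Phi-\sum_t\ln(b\cdot x_t)\le H\ln\mathbb Ee^{X-Y}.
$$

Moreover,

$$
e^{X-Y}\le e^X-(1+X)W\le e^X+X^2/2-W/2.
$$

The variable $X$ is affine in $\theta$, with mean zero and variance $\|G\|^2/H\le4/T$. Expanding the exponential and applying Borell's lemma gives

$$
\mathbb E[e^X+X^2/2]\le1+a\|G\|^2/H
$$

for an absolute constant $a$, once $T$ is large. This fixes $a$.

By Cauchy–Schwarz, $\mathbb E\psi(\zeta_t)\ge\sigma_t^4/(2\sigma_t^2+2\mathbb E|\zeta_t|^3)\ge c\sigma_t^2$, so $\mathbb EY\ge cq$. By Minkowski's inequality, $(\mathbb EY^2)^{1/2}\le Cq$. Since $W\ge Y-Y^2/2$ and $q\le2/T$, it follows that $\mathbb EW\ge cq$. Hence

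$$
\delta\Phi-\sum_t\ln(b\cdot x_t)\le a\|G\|^2-cHq.
$$

Combine this with Lemma 1, using $H\ge T^2$. Before flooring, the expected log-wealth earned in the window exceeds $\delta\Phi$ by a surplus of at least

$$
\|G\|^2+cHq\ge0.
$$

A closed window satisfies $\|G\|^2\ge H/T$, or $q\ge1/(2T)$, or has at least $2^{J-1}$ days. In the first two cases the surplus is at least $cT(1+\lambda)\ge3\lambda$, which pays for the window's changes. The first $\tau$ days contain at most $2T\eta\tau$ windows of the third kind and at most one unfinished window. Including the cost of flooring,

$$
\sum_{t\le\tau}(g_t-\lambda\chi_t)\ge\Phi_\tau-\Phi_0-3\lambda(2T\eta\tau+1)-2.
$$

Finally, $\Phi_0\le(\ln m)/\eta$. As in [17], restricting the integral to the set $(1-1/n)u+\Delta/n$ gives

$$
\Phi_\tau\ge\sum_{t\le\tau}\ln(u\cdot x_t)-2-H(m-1)\ln n.
$$

These inequalities imply (3). ■

### 3.3. Mixing over transition paths

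Let $\Omega$ be a finite family of floored randomized strategies. For $\omega\in\Omega$, define $g_t(\omega)$ and $\chi_t(\omega)$ as in Lemma 2. Both are determined by $x_1,\dots,x_t$.

Fix a rate $0<\gamma\le1/(16\ell)$ and a fee $\lambda\ge0$ with $\gamma\lambda\le1/4$. Put $f_t=g_t-\lambda\chi_t$. Starting on any day from uniform weights, update

$$
\mu_{t+1}(\omega)=\Big(1-\frac1n\Big)\frac{\mu_t(\omega)e^{\gamma f_t(\omega)}}{Z_t}+\frac1{n|\Omega|},\qquad Z_t=\mathbb E_{\mu_t}e^{\gamma f_t}.
$$

This is the fixed-share rule [18]. Write $v_t=\operatorname{Var}_{\mu_t}g_t\le\ell^2$ and $\bar\chi_t=\mathbb E_{\mu_t}\chi_t$.

A *follower* draws $\omega_t\sim\mu_t$ and plays the portfolio of strategy $\omega_t$. Consecutive draws are maximally coupled, in the manner of [5, 7], using coins independent of those of the strategies. The **paired mixture** plays the average of two fully independent followers. Averaging earns a bonus from the curvature of the logarithm, much as in the star estimator of [19].

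**Lemma 3:** *Over any initial run of its days, and for any path $\omega_t^*$ with at most $K$ segments, the paired mixture satisfies*

$$
\sum_t\big[f_t(\omega_t^*)-\mathbb E\ln(b_t\cdot x_t)\big]\le\frac{K\ln(n|\Omega|)}{\gamma}-\frac1{8\ell}\sum_tv_t-\frac\lambda2\sum_t\bar\chi_t.\tag{4}
$$

*Its probability of a change after day $t$ is at most $3\bar\chi_t+2\gamma\sqrt{v_t}+2/n$.*

*Proof:* Let $\xi=\gamma(f_t-\mathbb E_{\mu_t}f_t)$, so that $|\xi|\le1$. We have $e^\xi\le1+\xi+\xi^2$ and $\operatorname{Var}_{\mu_t}f_t\le2v_t+2\lambda^2\bar\chi_t$. Hence

$$
\gamma^{-1}\ln Z_t\le\mathbb E_{\mu_t}g_t+2\gamma v_t-\lambda\bar\chi_t/2.
$$

Let $X$ and $X'$ be the followers' log returns. The average portfolio has log return

$$
\frac{X+X'}2+\ln\cosh\frac{X-X'}2.
$$

Since $\ln\cosh w\ge\psi(w)$ and $|X-X'|\le\ell$, the second term is at least $(X-X')^2/(8\ell)$. Also $\mathbb E(X-X')^2=2\operatorname{Var}X\ge2v_t$. Therefore

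$$
\mathbb E\ln(b_t\cdot x_t)\ge\mathbb E_{\mu_t}g_t+\frac{v_t}{4\ell}\ge\frac{\ln Z_t}{\gamma}+\frac{v_t}{8\ell}+\frac{\lambda\bar\chi_t}2.
$$

The product of the $Z_t$ is the prior average of $\exp(\gamma\sum_tf_t)$ over all paths. The path $\omega^*$ has prior probability at least $(n|\Omega|)^{-K}$. This proves (4).

Since $\mathbb E_{\mu_t}e^\xi\ge1$, the total variation distance between $\mu_t$ and $\mu_{t+1}$ is at most

$$
\frac1n+\mathbb E_{\mu_t}(e^\xi-1)_+\le\frac1n+\mathbb E_{\mu_t}|\xi|\le\frac1n+\gamma\sqrt{v_t}+\frac{\bar\chi_t}2.
$$

The followed strategy itself changes with probability $\bar\chi_t$. Adding these terms for both followers proves the last claim. ■

### 3.4. The two strategies: upper bound in Theorem 1

The negative terms in (4) say that frequent changes come with a profit. Both strategies spend this profit on becoming less reactive. They run in phases, restarting the paired mixture in each phase. The phase boundaries depend only on the market.

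**First strategy.** Let $\Omega$ be the constant portfolios whose entries are positive multiples of $1/(mn)$. Then $\chi_t=0$ and $\ln(n|\Omega|)\le m\ell$. For each $u\in\Delta$, some member of $\Omega$ dominates $(1-1/n)u$ coordinatewise. Rounding the competitor to $\Omega$ therefore costs at most $2$.

We tune the rate by the observed variance, as in [20]. For $j=0,1,\dots$, put

$$
V_j=4^j\max\Big\{\ell^2,\frac{4\ell S^2}{n}\Big\},\qquad \gamma_j=\frac{S}{8\sqrt{n\ell V_j}}\le\frac1{16\ell}.
$$

Phase $j$ uses rate $\gamma_j$ and $\lambda=0$, and ends when its sum of $v_t$ reaches $V_j$. That sum never exceeds $2V_j$, and there are at most $2\ell$ phases.

Let $n_j$ be the length of phase $j$. By Lemma 3 and Cauchy–Schwarz, the expected number of changes is at most

$$
2\ell+2+\sum_j2\gamma_j\sqrt{2n_jV_j}\le2\ell+2+S/2\le S.
$$

If the last phase has index $j\ge1$, summing (4) over the phases bounds the regret by

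$$
2+\frac{2Km\ell}{\gamma_j}-\frac{V_{j-1}}{8\ell}
=2+\frac{16Km\ell^{3/2}\sqrt{nV_j}}{S}-\frac{V_j}{32\ell}
\le2+\frac{C\ell^4K^2m^2n}{S^2}.
$$

If there is only one phase, the regret is at most

$$
2+Km\ell/\gamma_0\le2+16Km\ell^2+8\ell^{5/2}Km\sqrt n/S.
$$

In both cases it is at most

$$
C\ell^4\big(Km+K^2m^2n/S^2\big).\tag{5}
$$

**Second strategy.** Put $P=2\ell+\lceil\log_2T\rceil$ and $Q=S/(4P)$. The hypothesis of Theorem 1(b) ensures

$$
Q\ge64KT^2m\ell\ge200.
$$

Let $J$ be the least integer with $2^J\ge200n/Q$. Then $1\le J\le\ell$ and

$$
Q/400\le T\eta n\le Q/200.
$$

Let $\Omega$ contain one copy of the floored static strategy for each starting day. A copy holds the uniform portfolio until it starts. These copies play the role of the states of the transition diagram in [1].

Phase $j=0,1,\dots$ uses rate $\gamma=\eta$ and fee $\lambda_j=2^j/n$, with the same fee in the copies and in the mixture. It ends when its sum of $\bar\chi_t$ reaches $Q$. The last permitted phase is the last one with $\eta\lambda_j\le1/4$. If that phase ends, hold the uniform portfolio from then on.

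There are at most $P$ phases. By Lemma 3, the expected number of changes is at most

$$
P\big(3(Q+1)+1\big)+2\eta\ell n+2\le4PQ=S.
$$

Within a phase, assign to each segment of the competitor the copy started on that segment's first day in the phase. Put $\rho=K(3\ell/\eta+2T^2m\ell)$. By (3) and (4), the regret in phase $j$ is at most

$$
\rho+\lambda_j\big(2KT^2m\ell+6T\eta n\big)-\frac{\lambda_j}2\sum_t\bar\chi_t
\le\rho+\frac{\lambda_jQ}{16}-\frac{\lambda_j}2\sum_t\bar\chi_t.
$$

A completed phase thus has regret at most $\rho-7\lambda_jQ/16$. The run can finish in three ways.

- It finishes during phase $0$. The extra term $\lambda_0Q/16$ is at most $1$.
- It finishes during a phase $j\ge1$. The extra term $\lambda_jQ/16=\lambda_{j-1}Q/8$ is covered by the preceding phase.
- The last permitted phase is completed. Its fee exceeds $1/(8\eta)$, so $7\lambda_jQ/16\ge10Tn$. This covers the regret of the uniform portfolio, which is at most $n\ln m$.

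The total regret is therefore at most

$$
P\rho+1\le C\big(\ell^8Km+\ell^6Kn/S\big).\tag{6}
$$

Equations (5) and (6) give the upper bound in (1). The uniform portfolio gives the upper bound in part (a).

### 3.5. Lower bounds in Theorem 1

It suffices to bound the expected regret on a random market. Both markets below consist of *sections* of $B$ days, following the repeated-loss idea of [6, 8]. Unused days have $x_t=\mathbf 1$.

**A horse race.** Put $r=\lfloor m/2\rfloor\ge m/3$ and take $M=\min\{Kr,n\}$ sections. In each section, draw a stock $i$ uniformly and independently. Throughout the section it has price relative $m$, and all other stocks have zero.

Group the sections into at most $K$ segments of at most $r$ sections each. The competitor that is uniform on each segment's winners earns at least $MB\ln2$.

Let $b$ be the investor's portfolio on the first day of a section. It is independent of $i$. If she makes no change inside the section, she earns $B\ln(mb_i)\le B(mb_i-1)$. Otherwise she earns at most

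$$
B\ln m\le B(mb_i-1)+B(1+\ln m).
$$

Since $\mathbb E[mb_i-1]=0$, her expected log-wealth is at most $SB(1+\ln m)$.

When $B=1$, no change can occur inside a section and her expected log-wealth is at most zero. Thus, for every $S$,

$$
R\ge(\ln2)\min\{n,K\lfloor m/2\rfloor\}.\tag{7}
$$

This proves part (a) if $n<Kr$. Otherwise take $B=\lfloor n/M\rfloor$. The hypothesis of (a) gives $S(1+\ln m)\le3M/16$, so $R\ge MB/2\ge n/4$.

**Small drifts inside a horse race.** For part (b), put

$$
r=\min\big\{\lfloor m/2\rfloor,\lfloor\sqrt{S/K}\rfloor\big\},\quad
N=\Big\lceil\Big(\frac{32S}{Kr}\Big)^2\Big\rceil,\quad
\delta=\frac r{4\sqrt N},\quad
B=\Big\lfloor\frac n{KrN}\Big\rfloor.
$$

Then $N\ge r^2$, so $\delta\le1/4$. Also

$$
n/N\ge c\min\{Kn/S,\ K^2m^2n/S^2\}.\tag{8}
$$

If $B=0$, then $n/N<Kr$ and (7) already proves (1). So assume $B\ge1$.

Use $r$ pairs of stocks, and let any remaining stocks duplicate the first. In each of $K$ segments, each pair is *active* in turn for $N$ sections. Each section has an independent fair sign $\sigma$. On each day an independent fair coin selects one of two outcomes.

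- **Race.** Both stocks of a uniformly random pair return $r$, and all other pairs return $0$.
- **Drift.** The active pair returns $(1+\delta\sigma,\,1-\delta\sigma)$, and all other pairs return $1$.

The race days prevent the investor from profiting by concentrating her wealth in the active pair.

In each segment, the competitor puts weight $1/r$ on one stock of each pair, namely the one favored by the majority of that pair's signs. Its log return on race days is zero. A sum of $N$ fair signs has mean absolute value at least $\sqrt N/2$. Using $\ln(1+z)\ge z-z^2$, the competitor's expected log-wealth is at least

$$
Kr\,\frac B2\Big(\frac{\delta\sqrt N}{2r}-\frac{N\delta^2}{r^2}\Big)=\frac{KrB}{32}.
$$

Now consider the investor. Let $w_j/r$ be her weight on pair $j$, and let $w$ be the value of $w_j$ for the active pair. Her expected log return on a race day is

$$
\frac1r\sum_j(\ln w_j-w_j+1)\le-\frac{(w-2)_+}{2r}.
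$$

Let $b_+$ and $b_-$ be her weights on the active stocks, and let $\phi_t$ be $r(b_+-b_-)$ clipped to $[-2,2]$. Her log return on a drift day is at most

$$
\delta\sigma(b_+-b_-)\le\frac\delta r\big(\sigma\phi_t+(w-2)_+\big).
$$

Given $\sigma$, the past and $b_t$, her expected log return is therefore at most $\delta\sigma\phi_t/(2r)$.

On the first day of a section, $\phi_t$ is independent of $\sigma$. It keeps that value unless she makes a change, and it can never differ from that value by more than $4$. Her expected log-wealth is thus at most

$$
S\,\frac{2\delta B}r=\frac{SB}{2\sqrt N}\le\frac{KrB}{64}.
$$

Hence $R\ge KrB/64\ge n/(128N)$. With (7) and (8), this completes the proof of Theorem 1. ■

### 3.6. Proof of Theorem 2

For the upper bound, divide time into blocks of $B=\lceil n/S\rceil$ days. Run fixed share over the blocks at rate $1/B$, on the grid of Section 3.4, and hold the weighted mean throughout each block. The function $\theta\mapsto\prod_t(\theta\cdot x_t)^{1/B}$, with the product taken over a block, is concave. So the log return of a block is at least $B$ times the logarithm of its normalizing constant.

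The regret against grid paths aligned with the blocks is therefore at most $BKm\ell$. Rounding the competitor and aligning its transitions costs at most $2+KB\ell$. The alternative bound $n\ell$ comes from the uniform portfolio.

For the lower bound we use an orthogonality argument of the kind in [10]. Form $r=\lfloor m/3\rfloor$ triples of stocks and $K$ segments of $N=\lfloor n/K\rfloor$ days. Unused days again have $x_t=\mathbf 1$. A *run* is a maximal stretch of a segment on which $b_t$ is constant. Since the strategy is deterministic, we may choose $x_t$ knowing $b_t$.

At the start of a run, choose a triple $j$ on which the investor has weight at most $1/r$. Choose a unit vector $\varepsilon\in\mathbb R^3$ orthogonal both to $\mathbf 1$ and to her holdings in that triple. Fix its sign so that $\varepsilon\cdot G_j\ge0$, where $G_j$ is the sum of the vectors used for triple $j$ on earlier days of the segment. Throughout the run, the triple returns $r(\mathbf 1+\varepsilon)$ and all other stocks return zero. The investor's log return is never positive.

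Suppose that triple $j$ is used on $N_j>0$ days of a segment, in $S_j$ runs. By the sign rule, the final Euclidean norm satisfies $|G_j|^2\ge N_j^2/S_j$. The competitor gives this triple weight $N_j/N$, divided in the proportions $(\mathbf 1+G_j/N_j)/3$. Using $\ln(1+z)\ge z-z^2$, it earns at least

$$
\sum_j\Big[N_j\ln\frac{rN_j}N+\frac{2N_j}{9S_j}\Big]\ge-2N\ln\beta+\frac{2\beta^2rN}{9S'}.
$$

Here $\beta=\sum_j\sqrt{N_j/(rN)}\le1$ and $S'=\sum_jS_j$, and we used the inequalities of Jensen and Cauchy–Schwarz. Separating the cases $\beta^2\le1/2$ and $\beta^2>1/2$ shows that the right side is at least $N\min\{\ln2,\ r/(9S')\}$.

There are at most $S+K\le2S$ runs in all, so at least half of the segments have $S'\le4S/K$. Summing over these segments gives regret at least $c\min\{n,Kmn/S\}$. ■

## 4. CONCLUSION

We determined how well a sequential piecewise constant rebalanced portfolio can compete with the best one chosen in hindsight. Up to logarithmic factors, the regret is linear below $Km$ changes and equals $Km+\min\{Kn/S,\ K^2m^2n/S^2\}$ above that threshold. Deterministic strategies are polynomially worse.

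We have not optimized the logarithmic factors or resolved the window around $S=Km$. Our budget holds in expectation, and the horizon is known in advance. The first strategy uses a grid of size exponential in $m$, and the second uses means and covariances of log-concave densities. We have not analyzed their numerical approximation.
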